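# From Bounds to an Identity: Shannon's Entropy as an Average of Optimal F-Scores, and Its Implications

Claude

*Autonomous unpublished manuscript*

## Abstract

Features that minimize Shannon's conditional entropy need not maximize the F-score, and Infomax has therefore been judged unsuitable for this criterion. The F-score, however, comes in a family $F_\beta$, and we ask which averages over this family are conditional entropies. We show that, for any number of classes, Shannon's conditional entropy *equals* a fixed weighted integral of the optimal $F_\beta$ losses. The same integral results from class-weighted, micro and instance averaging. We then prove that the identity is unique. If a weighted integral of the optimal per-class F-losses is any function of finitely many generalized entropies, it is Shannon's entropy up to class weights. If the harmonic mean of precision and recall is replaced by another power mean, no weight works at all. Finally, for a single $\beta$ we derive a tight bound linking the F-score lost to the information lost. It improves the known log-loss regret bound by at least the square root of the class prior.

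**Keywords:** F-score, conditional entropy, Infomax, integral representation, surrogate regret bound

## 1. Introduction

Fano's and Hellman's inequalities confine the Bayes error rate between two increasing functions of the conditional entropy. This is the usual argument for the Infomax principle, which selects the features of smallest conditional entropy. Zhao et al. (2013) found that the argument fails for the F-score. They exhibited two features of which Infomax prefers the one with the lower optimal F-score, and they left open which information measure should be used instead.

We approach the matter from the other side. The $F_\beta$-score gives weight $\alpha=1/(1+\beta^2)$ to precision and $1-\alpha$ to recall. Features are often selected before this weight is known, and it is then natural to average over it. So we ask: *which averages of optimal F-scores are conditional entropies?*

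For cost-sensitive risk the answer is classical. Every mixture of minimum risks is a conditional entropy, and every two-class conditional entropy is such a mixture (Schervish, 1989; Reid and Williamson, 2011; Hernández-Orallo et al., 2012). That theory does not single out Shannon's entropy. For the F-score one would expect the answer to be "none", because an entropy is an expectation over single objects, while an F-score is a ratio of totals.

In fact there is essentially one such average. Let $\pi_y$ be the prior of class $y$, and let $F_y(\alpha)$ be the optimal F-score when $y$ is the positive class. Then, in nats,

$$H_{\rm s}(\mathsf y|\mathsf x)=\sum_y\pi_y\int_0^1\bigl(1-F_y(\alpha)\bigr)\,\frac{d\alpha}{\alpha}.\tag{1}$$

We use "average" for any such weighted integral, although the weight may have infinite mass. Equation (1) follows from the classical representation by a short change of variables, but to our knowledge it has not been noticed. Our main work is the converse, which shows that the harmonic mean in the F-score and the logarithm in Shannon's entropy single each other out.

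Several earlier results are related. Flach and Kull (2015) connect the area under their precision-recall-gain curve to an expected $F_1$-score on a harmonic scale. Their average is over operating points. Piérard et al. (2025) study the rankings induced by the whole $F_\beta$ family. Asking whether a functional is determined by finitely many expectations is in the spirit of elicitation complexity (Frongillo and Kash, 2021). For a single $\beta$, the closest work is the regret bound of Kotłowski and Dembczyński (2017), which we sharpen in Section 5.

### 1.1 Paper Outline

Section 2 fixes the notation, summarized in Table 1. Section 3 proves the identity and Section 4 its uniqueness. Section 5 gives the bounds for a single F-score. Section 6 returns to Infomax and to the example of Zhao et al., and Section 7 concludes. One longer proof is placed in Appendix A.

| Symbol | Meaning |
|---|---|
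| $\eta_y(x)$, $\pi_y$ | posterior and prior of class $y$ |
| $\tilde t$ | $1-t$ |
| $\alpha$ | weight of precision, $1/(1+\beta^2)$ |
| $F(\alpha)$ | maximum F-score |
| $R(t)$ | minimum cost-sensitive risk per unit of positive mass |
| $\mathrm{kl}(u,v)$ | $u\ln(u/v)+\tilde u\ln(\tilde u/\tilde v)$ |

Table 1: Main symbols

## 2. Background

### 2.1 Tasks and Conditional Entropies

A *task* with $m\ge2$ classes consists of a distribution $\mu$ of the feature vector $\mathsf x$ and a posterior vector $\boldsymbol\eta(x)$. All priors $\pi_y=\mathbb E[\eta_y(\mathsf x)]$ are positive. Every probability law on the simplex with mean $\boldsymbol\pi$ is the law of $\boldsymbol\eta(\mathsf x)$ in some task. The task is *uninformative* if $\boldsymbol\eta\equiv\boldsymbol\pi$.

An *entropy* is a continuous concave function $h$ on the simplex that vanishes at the vertices. Its conditional version is $\mathbb E[h(\boldsymbol\eta(\mathsf x))]$. Shannon's $H_{\rm s}(\mathsf y|\mathsf x)$ corresponds to $h=-\sum_y\eta_y\ln\eta_y$.

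### 2.2 F-Score and Cost-Sensitive Risk

One notion covers the common ways of computing F-scores. A *retrieval problem* is a finite measure $\lambda$ on a space $\mathcal Z$, together with a function $p:\mathcal Z\to[0,1]$ such that $\int p\,d\lambda=1$. A region $A\subseteq\mathcal Z$ has $\mathrm{TP}=\int_Ap\,d\lambda$, $\mathrm{FP}=\lambda(A)-\mathrm{TP}$ and $\mathrm{FN}=1-\mathrm{TP}$. For $\alpha\in(0,1)$ and $t\in[0,1]$, its F-score (van Rijsbergen, 1979) and cost-sensitive risk are

$$\mathrm{FSC}(\alpha;A)=\frac{\mathrm{TP}}{\alpha\lambda(A)+\tilde\alpha},\qquad \mathrm{CSR}(t;A)=t\cdot\mathrm{FP}+\tilde t\cdot\mathrm{FN}.$$

Let $F(\alpha)$ be the supremum of the first over all regions, and $R(t)$ the infimum of the second. The infimum is attained at $\{p>t\}$, so

$$R(t)=\int\min\{t\tilde p,\ \tilde tp\}\,d\lambda.\tag{2}$$

A task gives rise to three kinds of retrieval problem.

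- **Per class.** Take $\lambda=\mu/\pi_y$ and $p=\eta_y$. This defines $F_y$, $R_y$ and the class-weighted score $F^{\rm wtd}=\sum_y\pi_yF_y$. For two classes, $F_1(\frac12)$ is the maximum F-score of Zhao et al.
- **Micro.** Take pairs $(x,y)$, with $\lambda$ the product of $\mu$ and counting measure, and $p=\eta_y(x)$. This defines $F^{\rm mic}$.
- **Per instance.** Fix $x$, and take counting measure on the classes with $p=\boldsymbol\eta(x)$. The expectation of the resulting optimum over $\mathsf x$ is $F^{\rm ins}$. This is the Bayes utility in set-valued prediction (del Coz et al., 2009; Mortier et al., 2021).

In all three, each class is accepted or rejected separately, so an object may receive several labels or none.

The following link is known (Zhao et al., 2013, Section 6; Puthiya Parambath et al., 2014; Koyejo et al., 2014).

**Lemma 1** *For $f\in(0,1]$, the numbers $R(\alpha f)-(1-f)$ and $f-F(\alpha)$ have the same sign. In particular, $R(\alpha F(\alpha))=1-F(\alpha)$. The same holds if both optima are taken over any family of regions that contains $\mathcal Z$.*

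**Proof** For each region,
$$\mathrm{CSR}(\alpha f;A)-(1-f)=(\alpha\lambda(A)+\tilde\alpha)\,\bigl(f-\mathrm{FSC}(\alpha;A)\bigr).$$
The first factor is bounded away from $0$ and $\infty$. Take the infimum over $A$. ■

## 3. Conditional Entropy as an Average of Optimal F-Scores

Consider the change of variables

$$(\alpha,f)\ \mapsto\ (t,r)=(\alpha f,\,1-f),\qquad dt\,dr=f\,d\alpha\,df,\tag{3}$$

from the open unit square onto the open triangle $t,r>0$, $t+r<1$. By Lemma 1, it maps the region above the graph of $F$ to the region below the graph of $R$.

**Theorem 2** *For every retrieval problem and every $q>0$,*

$$\int_0^1\frac{1-F(\alpha)^q}{q}\,\alpha^{q-2}\,d\alpha=\int h_q(p)\,d\lambda,$$

*where $h_1(p)=-p\ln p$ and $h_q(p)=\dfrac{p-p^q}{q(q-1)}$ for $q\ne1$.*

**Proof** The left side is the integral of $(\alpha f)^{q-2}f$ over $\{F(\alpha)\le f<1\}$. By (3), and since $R(t)\le\tilde t$, it equals $\int_0^1R(t)\,t^{q-2}dt$. Insert (2) and exchange the integrals. The inner integral is
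$$\tilde p\int_0^pt^{q-1}dt+p\int_p^1\tilde t\,t^{q-2}dt=h_q(p).\qquad\blacksquare$$

**Corollary 3 (Shannon's entropy in terms of F-scores)** *For every task and every class $y$,*

$$\pi_y\int_0^1\bigl(1-F_y(\alpha)\bigr)\frac{d\alpha}\alpha=-\mathbb E[\eta_y\ln\eta_y].\tag{4}$$

*Moreover,*

$$H_{\rm s}(\mathsf y|\mathsf x)=\int_0^1(1-F^{\rm wtd})\frac{d\alpha}\alpha=\int_0^1(1-F^{\rm mic})\frac{d\alpha}\alpha=\int_0^1(1-F^{\rm ins})\frac{d\alpha}\alpha .$$

**Proof** Apply Theorem 2 with $q=1$ to each kind of retrieval problem. Sum over $y$ in the first case, and take the expectation over $\mathsf x$ in the third. ■

At a fixed $\beta$, the three conventions generally have different optimal values and different optimal classifiers. The corollary says that the differences in value cancel exactly over $\beta$.

## 4. No Other Average Is Determined by Entropies

We want to exclude every exact link between other averages and entropies, so we adopt a weak notion of such a link. We also fix the prior, as in feature selection.

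**Definition 4** *Fix $\boldsymbol\pi$. A functional $\Phi$ of the tasks with this prior is* determined by entropies *if there are finitely many entropies $h_1,\dots,h_k$ such that two tasks with the same $k$ conditional entropies always have the same value of $\Phi$.*

The entropies may depend on $\boldsymbol\pi$. The function that recovers $\Phi$ from them need not be monotone or continuous.

**Theorem 5 (uniqueness)** *Fix $\boldsymbol\pi$, and let $w_1,\dots,w_m$ be nonnegative measures on $(0,1)$ with $\int\alpha\,w_y(d\alpha)<\infty$. Put*
$$\Phi=\sum_y\pi_y\int\bigl(1-F_y(\alpha)\bigr)\,w_y(d\alpha).$$
*For $m\ge3$, $\Phi$ is determined by entropies if and only if $w_y=b_y\,d\alpha/\alpha$ for constants $b_y\ge0$. For $m=2$, it is determined by entropies if and only if*

$$w_1=\Bigl(\frac{b_1}\alpha+\frac{b_0}{\pi_1\tilde\alpha+\pi_2\alpha}\Bigr)d\alpha,\qquad w_2=\Bigl(\frac{b_2}\alpha-\frac{b_0}{\pi_2\tilde\alpha+\pi_1\alpha}\Bigr)d\alpha\tag{5}$$

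*for some $b_1,b_2\ge0$ and real $b_0$. In both cases $\Phi=-\sum_{y=1}^mb_y\,\mathbb E[\eta_y\ln\eta_y]$.*

The last expression is Shannon's entropy with class weights (Guiasu, 1971). The moment condition says only that $\Phi$ is finite. Since a point mass is not among the listed weights, no finite collection of entropies determines the optimal F-score for a single $\beta$.

### 4.1 A Geometric Lemma

For later use we treat the more general functional

$$\Phi=\sum_y\pi_y\int g(F_y(\alpha))\,w_y(d\alpha),\tag{6}$$

where $g$ is continuous and strictly decreasing on $(0,1]$, with $g(1)=0$. The uninformative task has the smallest scores, $F_y(\alpha)=\pi_y/(\pi_y+\alpha\tilde\pi_y)$. We assume that $\Phi$ is finite on it. Then $\Phi$ is finite on all tasks, and each $w_y$ is locally finite.

Let $\rho_y$ be the image under (3) of the product measure $\pi_y\,w_y\otimes(-dg)$. By Lemma 1,
$$\Phi=\sum_y\rho_y\{(t,r): r\le R_y(t)\}.$$

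For $m\ge3$, fix a class $y$ and put $\rho=\rho_y$. For $m=2$, the two risk curves are tied by $\pi_1R_1(t)=\pi_2R_2(\tilde t\,)$. In that case take $y=1$, and let $\rho$ be $\rho_1$ plus the image of $\rho_2$ under $(t,r)\mapsto(\tilde t,\pi_2r/\pi_1)$, so that $\Phi=\rho\{r\le R_1(t)\}$.

The open region under the uninformative risk curve is
$$\mathcal D=\{(t,r):0<r<\min(t\tilde\pi_y/\pi_y,\ \tilde t\,)\}.$$
In the coordinates $(\alpha,f)$, it is the set where $\pi_y/(\pi_y+\alpha\tilde\pi_y)<f<1$. Derivatives of measures are understood in the sense of distributions.

**Lemma 6** *If the functional (6) is determined by $k$ entropies, then $\partial_r\rho=0$ on $\mathcal D$, except on at most $k$ vertical lines.*

**Proof** *Step 1: perturbing one risk curve.* Let $\psi\in C_c^\infty(0,1)$. Choose a smooth, compactly supported function $\Lambda$ on the open simplex, depending linearly on $\psi$, whose $\eta_y$-marginal has density $-\pi_y\psi$. One obtains it by giving the normalized remaining coordinates a fixed smooth density of compact support.

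Take classes $i,j\neq y$, distinct if $m\ge3$. Let $\sigma_\psi$ be the signed measure with density $\partial_{e_y-e_i}\partial_{e_y-e_j}\Lambda$, where the $e$'s are the unit vectors. Integration by parts gives three facts:

- $\sigma_\psi$ has zero mass and zero mean.
- Its $\eta_y$-marginal has density $-\pi_y\psi''$.
- For $m\ge3$ its other marginals vanish, since for $l\ne y$ any function of $\eta_l$ is constant along one of the two directions.

The kernel in (2) is the Green function of $-d^2/dp^2$ on $[0,1]$. Hence adding $\sigma_\psi$ to the law of the posterior changes $R_y$ into $R_y+\psi$. For $m\ge3$ it leaves the other risk curves unchanged.

*Step 2: a perturbation that the entropies cannot see.* Suppose that the support of $\partial_r\rho$ in $\mathcal D$ contains $k+1$ points with distinct first coordinates. Take $k+1$ bump functions with disjoint supports, each equal to $1$ near one of these coordinates. Some nontrivial linear combination $\Psi$ of them satisfies $\int h_l\,d\sigma_\Psi=0$ for $l=1,\dots,k$. After rescaling, $\Psi=1$ on an open interval $J\ni t_0$, where $(t_0,r_0)$ is one of the chosen points.

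Let $\nu$ be the Dirichlet law with parameter $c\boldsymbol\pi$. As $c$ runs from $0$ to $\infty$, its risk $R_y(t_0)$ moves continuously from $0$ to the uninformative value. Choose $c$ so that $R_y(t_0)=r_0$. This curve $R_y$ is smooth on $(0,1)$, and the density of $\nu$ is bounded below on compact subsets of the open simplex. So there is $a_0>0$ with $\frac12\nu+a\sigma_\Psi\ge0$ for $|a|<a_0$. Shrink $J$ and $a_0$ so that $\{t\in J,\ |r-R_y(t)|<a_0\}$ has compact closure in $\mathcal D$.

*Step 3: comparing four tasks.* Let $\varphi\in C_c^\infty(J)$ be nonnegative, and let $\varepsilon>0$ be so small that $\frac12\nu+\varepsilon\sigma_\varphi\ge0$. Adding $a\sigma_\Psi$ to $\nu$ or to $\nu+\varepsilon\sigma_\varphi$ changes none of the $k$ entropies, and therefore does not change $\Phi$. Writing $z=r-R_y(t)$, we conclude that

$$\Phi(\nu+\varepsilon\sigma_\varphi+a\sigma_\Psi)-\Phi(\nu+a\sigma_\Psi)=\rho\{a<z\le a+\varepsilon\varphi(t)\}$$

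does not depend on $a\in(-a_0,a_0)$. Multiply by $\xi'(a)$, where $\xi\in C_c^\infty(-a_0,a_0)$, and integrate over $a$. This gives
$$\int\bigl[\xi(z)-\xi(z-\varepsilon\varphi(t))\bigr]\,d\rho=0.$$
Dividing by $\varepsilon$ and letting $\varepsilon\to0$, we get $\int\varphi(t)\xi'(z)\,d\rho=0$. The products $\varphi(t)\xi(z)$ span a dense subspace of the test functions on $J\times(-a_0,a_0)$. Thus $\partial_r\rho=0$ near $(t_0,r_0)$, a contradiction. ■

### 4.2 Proof of the Uniqueness Theorem

Now $g(f)=1-f$. Put $K_y=\alpha w_y$. By (3), $\rho_y$ has the generalized density $\pi_yK_y(\alpha)/t$ with respect to $dt\,dr$, where $\alpha=t/(1-r)$. For each $\alpha\in(0,1)$, the points of $\mathcal D$ with this value of $\alpha$ form a nonvertical segment. Some of them therefore avoid the exceptional lines of Lemma 6.

*Case 1: $m\ge3$.* The lemma gives $K_y'=0$ near every $\alpha$. So $K_y$ is a constant $b_y$, for each class $y$. The converse and the formula for $\Phi$ follow from (4).

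*Case 2: $m=2$.* The generalized density of $\rho$ is

$$\pi_1\Bigl[\frac{K_1(\alpha_1)}{t}+\frac{K_2(\alpha_2)}{\tilde t}\Bigr],\qquad \alpha_1=\frac t{1-r},\quad\alpha_2=\frac{\tilde t}{1-\pi_1r/\pi_2}.\tag{7}$$

Regard $K_1$ as a function of $u_1=(\pi_1\tilde\alpha_1+\pi_2\alpha_1)/\alpha_1$, and $K_2$ as a function of $u_2=(\pi_2\tilde\alpha_2+\pi_1\alpha_2)/\alpha_2$. Substitution shows that

$$t\,u_1=\tilde t\,u_2=\pi_1\tilde t+\pi_2t-\pi_1r>0\quad\text{on }\mathcal D.\tag{8}$$

In particular, $(u_1,u_2)$ are smooth coordinates on $\mathcal D$. By (8), the equation $\partial_r\rho=0$ becomes
$$u_1^2K_1'(u_1)+u_2^2K_2'(u_2)=0.$$

The variables are separated, so both terms are constant on every coordinate rectangle in $\mathcal D$ that avoids the exceptional lines. These rectangles cover every value of $u_1$ and, by symmetry, every value of $u_2$. Each term is therefore globally constant, which yields $K_1=b_1+b_0/u_1$ and $K_2=b_2-b_0/u_2$. This is (5), and letting $\alpha\to0$ shows that $b_1,b_2\ge0$.

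Conversely, for the weights (5), the two terms of (7) that contain $b_0$ cancel by (8). The formula for $\Phi$ then follows from (4). ■

The theorem also shows that the agreement in Corollary 3 is special to its weight. For any $w$ with $\int\alpha\,dw<\infty$, the integral $\int(1-F^{\rm ins})\,dw$ is a conditional entropy. If it equals $\int(1-F^{\rm wtd})\,dw$ on all tasks with some fixed prior, Theorem 5 applies with all $w_y=w$. This forces $w$ to be a multiple of $d\alpha/\alpha$.

### 4.3 Nonlinear Averages and Other Means of Precision and Recall

We now vary the other two ingredients, in the setting of two classes of which one is positive. Write $F=F_1$ and $\pi=\pi_1$. First we transform the scores before averaging.

**Theorem 7** *Let $g$ and $w\neq0$ be as in Section 4.1. Then $\int g(F(\alpha))\,w(d\alpha)$ is determined by entropies if and only if, for some $q>0$, the measure $w$ is proportional to $\alpha^{q-2}d\alpha$ and $g$ is proportional to $1-f^q$ on $(\pi,1]$.*

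**Proof** Sufficiency is Theorem 2. For necessity, put $G(f)=-g'(f)/f$, a measure that is positive on every interval. The density of $\rho$ is proportional to $w(\alpha)G(f)$, and $f\partial_r=\alpha\partial_\alpha-f\partial_f$. Lemma 6 gives
$$(\alpha w')\otimes G=w\otimes(fG')$$
on rectangles that cover every $\alpha\in(0,1)$ and every $f\in(\pi,1)$.

Test this equation against a function of $f$ that has nonzero $G$-integral. Locally, $\alpha w'$ is then a constant multiple of $w$, so $w$ is locally a multiple of a power of $\alpha$. As $(0,1)$ is connected and $w\ne0$, we get $w=b\,\alpha^{q-2}d\alpha$ throughout, with $b>0$. It follows that $fG'=(q-2)G$, so $-g'$ is proportional to $f^{q-1}$ on $(\pi,1)$.

On the uninformative task, $g(F(\alpha))$ is of exact order $\alpha$ as $\alpha\to0$. Finiteness therefore requires $q>0$. ■

Nonlinear averages thus produce exactly the functions $h_q$, which are the one-class terms of the entropies of Havrda and Charvát (1967). The uniform weight gives the Gini index: $\int_0^1F^2d\alpha=\mathbb E[\eta_1^2]/\pi$.

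Next we replace the harmonic mean. For real $s$, let $M_s(\alpha)$ be the supremum of
$$\bigl(\alpha\,\mathrm{PREC}^{-s}+\tilde\alpha\,\mathrm{REC}^{-s}\bigr)^{-1/s}$$
over all classifiers, with the weighted geometric mean at $s=0$. We allow randomized classifiers, so that $M_s$ depends only on the law of the posterior. Then $M_1=F$.

**Theorem 8 (only the harmonic mean works)** *Let $s\ne1$, and let $w$ be a nonzero nonnegative measure on $(0,1)$ with $\int\alpha\,w(d\alpha)<\infty$. For no prior is $\int(1-M_s)\,dw$ determined by entropies.*

The proof is in Appendix A.

## 5. Bounds on a Single F-Score in Terms of Lost Information

When features are discarded, Equation (1) says that the information lost equals the average F-score lost. We now determine how much of this loss can fall on one value of $\alpha$. The argument applies to any probabilistic model.

We need a Pinsker-type inequality for the quantity $u-\kappa v$. Bounds of this type are studied by Sason and Verdú (2016).

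**Lemma 9** *Let $\kappa\ge1$, $0<v<u\le1$ and $e=u-\kappa v>0$. Then $\mathrm{kl}(u,v)\ge2e(\kappa-1+e)/\kappa$.*

**Proof** The right side equals $2[u\tilde v+v\tilde u-\kappa v\tilde v-u\tilde u/\kappa]$.

If $u+v\ge1$, then $u\tilde u\le v\tilde v$. The expression is then nonincreasing in $\kappa\ge1$, so it is at most $2(u-v)^2$, and Pinsker's inequality finishes the proof.

If $u+v<1$, the inequality of arithmetic and geometric means bounds the expression by $2(\sqrt{u\tilde v}-\sqrt{v\tilde u})^2=2\sin^2\omega$, where $\omega=\arcsin\sqrt u-\arcsin\sqrt v$. On the other hand,

$$\mathrm{kl}(u,v)=\int_v^u\frac{u-z}{z\tilde z}\,dz\ \ge\ \frac{u-v}2\int_v^u\frac{dz}{z\tilde z}\ \ge\ \frac12\Bigl(\int_v^u\frac{dz}{\sqrt{z\tilde z}}\Bigr)^2=2\omega^2.$$

For the first inequality, pair $z$ with $u+v-z$: the smaller of the two has the smaller value of $z\tilde z$. The second inequality is Cauchy–Schwarz. ■

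Fix $\alpha$, a retrieval problem, and an estimate $\hat p:\mathcal Z\to[0,1]$ of $p$. Write $F=F(\alpha)$. Let $\hat F$ be the supremum of the F-score over $\mathcal Z$ and the regions $\{\hat p>t\}$, and let
$$D=\int\bigl[p\ln(p/\hat p)-p+\hat p\bigr]\,d\lambda.$$
When $\hat F<F$, put

$$\hat\theta=\alpha\hat F,\qquad B=\frac{1-\hat F}{1-\hat\theta},\qquad\kappa=\frac F{\hat F},\qquad e=\frac{\tilde\alpha(F-\hat F)}{1-\hat F}.$$

**Theorem 10 (tight bound)** *If $\hat F<F$, then*

$$D\ \ge\ B\cdot\min\bigl\{\mathrm{kl}(u,v):\ u=\kappa v+e,\ \ \hat\theta u\le v,\ \ u\le1\bigr\}\ \ge\ \frac{2\tilde\alpha\,(F-\hat F)^2}{F(1-\hat F)}.$$

*For every $\alpha$ and all $0<\hat F<F\le1$, the first inequality is attained.*

**Proof** Let $\hat R$ be the infimum of the risk over the regions that define $\hat F$. The excess risk of $\{\hat p>t\}$ is the integral of $|p-t|$ over the points where $t$ separates $p$ from $\hat p$. Its integral against $dt/t$ is $D$. Hence
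$$D\ge\int_0^1\bigl(\hat R(t)-R(t)\bigr)\frac{dt}t,$$
and the integrand is nonnegative.

The function $\hat R$ is concave and nonnegative, and $\hat R(\hat\theta)=1-\hat F$ by Lemma 1. So it lies above the tent function $\min\{(1-\hat F)t/\hat\theta,\ B\tilde t\,\}$. The function $R$ lies below the line $t\cdot\mathrm{FP}+\tilde t\cdot\mathrm{FN}$ of the optimal region $\{p>\alpha F\}$.

Define $u$ and $v$ by $\mathrm{FN}=B\tilde u$ and $\mathrm{FP}=B(v/\hat\theta-u)$. Then $u\le1$ and $\hat\theta u\le v$. By Lemma 1 the line passes through $(\alpha F,1-F)$, which is equivalent to $u=\kappa v+e$. These three constraints imply $0<v<u$.

The positive part of the tent minus the line is

$$B\bigl(\tilde vt/\hat\theta-\tilde u\bigr)\ \text{ on }[\hat\theta\tilde u/\tilde v,\ \hat\theta],\qquad B\bigl(u-vt/\hat\theta\bigr)\ \text{ on }[\hat\theta,\ \hat\theta u/v].$$

Its integral against $dt/t$ is $B\,\mathrm{kl}(u,v)$, which proves the first inequality. The second follows from Lemma 9 and the identity $\kappa-1+e=(F-\hat F)/(B\hat F)$.

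For tightness, take any feasible $(u,v)$ and the following problem on three points.

| Point | $\lambda$ | $p$ | $\hat p$ |
|---|---|---|---|
| 1 | $1-B$ | $1$ | $1$ |
| 2 | $Bv/\hat\theta$ | $\hat\theta u/v$ | $\hat\theta$ |
| 3 | $B\tilde v/\hat\theta$ | $\hat\theta\tilde u/\tilde v$ | $\hat\theta$ |

The regions $\{1\}$ and $\{1,2,3\}$ have score $\hat F$, and $\{1,2\}$ has score $F$. These are all the nonempty threshold regions of $p$ and $\hat p$, so the two optima are $F$ and $\hat F$. Finally, $D=B\,\mathrm{kl}(u,v)$. ■

**Corollary 11** *Let $\hat{\boldsymbol\eta}$ be any probabilistic model, with excess log loss $\mathcal E=\mathbb E\sum_y\eta_y\ln(\eta_y/\hat\eta_y)$. Let $\hat F_y$ be the best F-score obtained by thresholding $\hat\eta_y$. Then, for every $\alpha$ and any number of classes,*

$$\sum_{y:\ \hat F_y<F_y}\pi_y\,\frac{(F_y-\hat F_y)^2}{F_y(1-\hat F_y)}\ \le\ \frac{\mathcal E}{2\tilde\alpha}.\tag{9}$$

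*The constant $1/(2\tilde\alpha)$ is best possible.*

**Proof** The per-class divergences $D_y$ satisfy $\sum_y\pi_yD_y=\mathcal E$, so (9) follows from Theorem 10.

For sharpness, use the three-point problem with $v/\tilde v=\tilde\alpha\hat F/(1-\hat\theta)$, and let $F\downarrow\hat F$. This choice gives $(u-v)^2=4e(\kappa-1+e)v\tilde v$. Since $\mathrm{kl}(u,v)\sim(u-v)^2/(2v\tilde v)$, the divergence $D$ is asymptotic to the last expression in Theorem 10.

Adding a point with $p=\hat p=0$ turns the problem into class 1 of a two-class task, with any sufficiently small prior $\pi_1$. A second-order expansion around $\hat\theta$ gives $\mathcal E\sim\pi_1D/(1-\hat\theta)$. Now let $\hat F\to0$. ■

For two classes and logistic loss, the bound of Kotłowski and Dembczyński (2017) reads $F-\hat F\le(\tilde\alpha\pi)^{-1}\sqrt{\mathcal E/2}$. Inequality (9) multiplies its right side by $\sqrt{\tilde\alpha\pi F(1-\hat F)}$, a factor smaller than $\sqrt\pi$. For the usual F-score we obtain

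$$(F-\hat F)^2\le F(1-\hat F)\,\frac{\mathcal E}{\pi}.\tag{10}$$

The construction above shows that the order $\sqrt{\mathcal E/\pi}$ is attained for all small priors. With $\pi=10^{-3}$ and $\mathcal E=10^{-5}$, the earlier bound exceeds $4$, while (10) gives $F-\hat F\le0.1$.

## 6. What Infomax Optimizes

By Corollary 3, Infomax ranks feature subsets exactly as the average optimal F-score does. It can still choose badly for one class and one $\beta$, and the identity separates two reasons.

First, the weight $d\alpha/\alpha$ favors recall. For a rare class it spreads evenly over the orders of magnitude between $\pi$ and $1$, and $\beta=1$ lies in only one of them. Second, Infomax also counts the F-scores of the negative class. The second reason accounts for the known counterexample.

**Example 1** *In Example 3 of Zhao et al. (2013), each of two features takes three values. The joint probabilities with the (negative, positive) class are $(0.33,0.33)$, $(0.274,0)$, $(0,0.066)$ for $\mathsf x_1$, and $(0.504,0.216)$, $(0.1,0)$, $(0,0.18)$ for $\mathsf x_2$.*

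| | $\mathsf x_1$ | $\mathsf x_2$ |
|---|---|---|
| $F(\frac12)$, positive class | **0.706** | 0.625 |
| Integral (4), positive class | **0.2287** | 0.2601 |
| $F(\frac12)$, negative class | 0.785 | **0.848** |
| Integral (4), negative class | 0.2287 | **0.1798** |
| $H_{\rm s}$ in nats | 0.4575 | **0.4398** |

Table 2: The two terms of Shannon's entropy in Example 1, with the better value in bold

The positive-class term prefers $\mathsf x_1$, as the F-score does. Infomax prefers $\mathsf x_2$ because that feature is better at retrieving negatives.

When only one class matters, the natural criterion is therefore the one-class term $-\mathbb E[\eta_1\ln\eta_1]$. By Theorem 5, it is up to scale the only entropy that equals an average of that class's optimal F-losses.

Our results also give a stopping rule for feature selection. Let $\hat{\boldsymbol\eta}$ be the posterior given a subset $\mathsf x'$ of the features. Then $\hat F$ is the optimal score from that subset, and $\mathcal E=I(\mathsf y;\mathsf x\,|\,\mathsf x')$. By (10), discarding at most $\pi\varepsilon^2$ nats costs at most $\varepsilon$ in F-score.

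## 7. Conclusion and Future Work

We have shown that Shannon's conditional entropy is an average of optimal F-losses, and that up to class weights no other entropy is. Nonlinear averages give the Havrda–Charvát family, and other power means of precision and recall give no entropy at all.

Zhao et al. asked for an information measure suited to the F-score. They required only monotone bounds, and we have settled the exact version of their question. No finite set of entropies determines a single optimal F-score, and among averages for one class the solution is unique. For a single score, Theorem 10 gives the tight relation between the score lost and the information lost.

In our multi-class scores each class is decided separately. We have not treated F-scores under the constraint that every object receives exactly one label. Nor have we shown that Theorem 5 is stable, that is, that an average which is nearly determined by entropies must be close to Shannon's. Both questions are left open.

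## Appendix A. Proof of Theorem 8

Identify a task with the law $\nu$ of $\eta_1$ on $[0,1]$, which has mean $\pi$. We use only finitely supported laws. Let $\tau(v)$ be the largest TP of a randomized region of $\lambda$-measure $v\in[0,1/\pi]$. This is a concave polygon. It has one edge of slope $t$ and width $\nu\{t\}/\pi$ for each atom $t$, in decreasing order of slope. Then

$$M_s(\alpha)=\max_v\frac{\tau(v)}{N_\alpha(v)},\qquad N_\alpha(v)=(\alpha v^s+\tilde\alpha)^{1/s},$$

with $N_\alpha(v)=v^\alpha$ for $s=0$. Along the first edge, precision is constant and recall increases. So the maximum is attained at or after the end $v_1$ of that edge.

Suppose that $\Phi=\int(1-M_s)\,dw$ is determined by $h_1,\dots,h_k$, and write $L\sigma=(\int h_l\,d\sigma)_{l\le k}$. Call a finitely supported signed measure *balanced* if it has zero mass and zero mean. Let $V\subseteq\mathbb R^k$ be the image under $L$ of the space of balanced measures.

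### A.1 The Case $s<1$

We show that $\Phi$ ignores enough perturbations to cover a relatively open set of entropy values.

For $t\in(0,1)$, consider the image under $L$ of the balanced measures on $(t-\varepsilon,t+\varepsilon)$. For small $\varepsilon$ this is a fixed subspace $V_t$. A linear combination of the $h_l$ that annihilates every $V_t$ is locally affine. By continuity it is affine on $[0,1]$, so it annihilates $V$. Hence $V=V_{t_1}+\dots+V_{t_n}$ for some $t_1,\dots,t_n\in(0,1)$.

Choose a law $\nu$ on $(0,1)$ with mean $\pi$ that has atoms at all the $t_i$, at one smaller point and at two larger points. Let $\mathcal K$ be the convex set of laws obtained by spreading each atom $t_i$ over finitely many points within distance $\varepsilon$, keeping its mass and mean. For small $\varepsilon$, a spread changes $\tau$ only on the corresponding edge $[v',v'']$. There it raises $\tau$ by at most $\varepsilon\min\{v-v',\,v''-v\}$.

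We claim that, for small $\varepsilon$, spreading changes no value $M_s(\alpha)$.

- *For $\alpha$ near $0$.* Recall on the edge is at most $\tau(v'')<1$, while $M_s(\alpha)\to1$. So the edge is not optimal, whatever the spread.
- *For $\alpha$ near $1$.* Precision on the edge is at most $\tau(v')/v'<\tau(v_1)/v_1$. Again the edge is not optimal.
- *For $\alpha$ in the remaining compact interval.* Since $s<1$, the second derivative $N_\alpha''$ is negative and bounded away from zero on the edge. Also $M_s\ge\pi$. The function $M_s(\alpha)N_\alpha-\tau$ is thus uniformly strongly concave on the edge, and it is nonnegative at both ends. It is therefore at least $c\min\{v-v',\,v''-v\}$ for some $c>0$. It suffices to take $\varepsilon<c$.

So $\Phi$ is constant on $\mathcal K$. Every balanced measure supported near $t_i$ is a multiple of a difference of two laws in $\mathcal K$. Hence the convex set $L\mathcal K$ has affine hull $L\nu+V$, and it contains a relative interior point $L\nu'$ with $\nu'\in\mathcal K$.

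Mix $\nu'$ with a small amount of the law on $\{0,1\}$ that has mean $\pi$. The entropy vector stays in $L\mathcal K$, so $\Phi$ is unchanged. However, an optimal classifier for $\nu'$ has precision below $1$. Extend it by accepting a fraction of the new sure positives equal to its recall. Its recall is unchanged and its precision rises. Thus $M_s(\alpha)$ increases strictly for every $\alpha$, and $\Phi$ decreases. This is a contradiction.

### A.2 The Case $s>1$

Here a small split of one atom changes $\Phi$ at first order, but changes the entropies only at smaller order.

Choose a finite set $S\supseteq\{0,1\}$ whose balanced measures already have image $V$, and a point $\alpha_0\in(0,1)$ in the support of $w$. Choose $t\notin S$ slightly below $\alpha_0$ at which every $h_l$ is differentiable, and put $a=t\tilde\alpha_0/\alpha_0$. For $t$ close enough to $\alpha_0$, the polygon $\min\{v,\ a+tv,\ 1\}$ belongs to a law on $\{0,t,1\}$ with mean $\pi$. Its middle edge contains $v=1$ in its interior.

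The derivative of $(a+tv)/N_\alpha(v)$ has the sign of $t\tilde\alpha-a\alpha v^{s-1}$. For $\alpha=\alpha_0$ this ratio is therefore largest at $v=1$.

Now mix in a small amount of a law with support $S$ and mean $\pi$, and call the result $\nu$. The edge of slope $t$ moves only slightly, and the polygon lies below the line through that edge. So for all $\alpha$ in some neighborhood $U$ of $\alpha_0$, the maximum is attained in a fixed compact part of the interior of that edge.

Let $\nu_\varepsilon$ be obtained by splitting the atom $t$ equally between $t-\varepsilon$ and $t+\varepsilon$. This raises $\tau$ on the edge by $\varepsilon$ times the distance to the nearer end, and lowers it nowhere. As $w(U)>0$, there is $c>0$ such that

$$\Phi(\nu_\varepsilon)\le\Phi(\nu)-c\,\varepsilon.\tag{11}$$

By differentiability, $L\nu_\varepsilon-L\nu$ is an element of $V$ of size $o(\varepsilon)$. There is thus a balanced measure $\sigma$ on $S$, of size $o(\varepsilon)$, with $L(\nu_\varepsilon+\sigma)=L\nu$. Since $\nu_\varepsilon$ gives fixed positive mass to each point of $S$, we can write
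$$\nu_\varepsilon+\sigma=(1-\delta)\nu_\varepsilon+\delta\nu'',$$
where $\delta=o(\varepsilon)$ and $\nu''$ is a law with mean $\pi$.

Take an optimal classifier for $\nu_\varepsilon$, and extend it by accepting the whole component $\nu''$. Its TP does not fall, and its $v$ grows by at most $\delta/\pi$. On $[v_1,1/\pi]$ we have
$$(\ln N_\alpha)'(v)=\frac{\alpha v^{s-1}}{\alpha v^s+\tilde\alpha}\le C\alpha,$$
with $C$ independent of $\alpha$ and $\varepsilon$. Hence $M_s(\alpha)$ falls by at most $C\alpha\delta/\pi$.

Since $\int\alpha\,dw<\infty$, we get $\Phi(\nu_\varepsilon+\sigma)\le\Phi(\nu_\varepsilon)+o(\varepsilon)$. By (11), for small $\varepsilon$ the laws $\nu$ and $\nu_\varepsilon+\sigma$ have the same entropies but different values of $\Phi$. This is a contradiction. ■
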